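\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\newcommand{\dif}{\mathrm d}
\newcommand{\ii}{\mathsf i}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ent}{\mathsf H}
\newcommand{\Fis}{\mathsf I}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Cutoff for kinetic Brownian motion]{Cutoff for kinetic Brownian motion with Gaussian velocity on $SU(d)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the kinetic Brownian motion on $SU(d)$ whose velocity is an Ornstein--Uhlenbeck process with fixed friction $\gamma>0$, started from a velocity of bounded operator norm. We prove that as $d\to\infty$ it reaches equilibrium abruptly in total variation, at time $\log d/\min(\gamma,\lambda)$, where $\lambda$ is given by the rightmost zero of the Bessel function $\nu\mapsto I_\nu(2/\gamma)$. When $\lambda\leq\gamma$, which holds for large friction, the threshold is already visible on the eigenvalues. For the motion with constant speed, we obtain the same threshold in Wasserstein distance, up to an additive error $O(\log d)$ on the distance.
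\end{abstract}

\maketitle

\section{Introduction}

The eigenvalues of a Brownian motion on Hermitian or unitary matrices form a diffusion. Dyson \cite{Dyson} introduced it in order to understand how a spectrum relaxes to equilibrium. On the group $SU(d)$, the relaxation time is known precisely. Give the Lie algebra the inner product $d\Tr(X^*Y)$, and let $\Delta$ be the Laplacian. M\'eliot \cite{Meliot} proved that the diffusion generated by $\Delta$ has a cutoff at time $\log d$: its total variation distance to the Haar measure falls from $1$ to $0$ around that time.

Perruchaud \cite{Perruchaud} asked what remains of Dyson's picture when the matrix has inertia, so that the noise acts on its velocity. He showed that for kinetic Brownian motion on Hermitian matrices of size $d\geq3$, the eigenvalues and their derivatives are not Markovian. In this paper we show that on the group, Dyson's question still has an exact answer in the presence of inertia, whatever the friction.

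Let $\mathcal H$ be the space of traceless $d\times d$ Hermitian matrices, with inner product $\langle X,Y\rangle=d\Tr(XY)$. Its standard Gaussian is the traceless GUE, whose spectrum fills $[-2,2]$. Given $\gamma>0$ and a standard Brownian motion $W$ in $\mathcal H$, kinetic Brownian motion with Gaussian velocity is the diffusion on $SU(d)\times\mathcal H$ defined by
\begin{equation}
\label{eq:def}
\dif U_t=\ii A_tU_t\,\dif t,\qquad \dif A_t=-\gamma A_t\,\dif t+\sqrt{2\gamma}\,\dif W_t.
\end{equation}
It is also called the kinetic Langevin process. Its equilibrium $\mathsf m$ is the product of the Haar measure and the standard Gaussian. For fixed $R\geq3$, set
\[ \mathsf D_d(t)=\sup\big\{\|\operatorname{Law}(U_t,A_t)-\mathsf m\|_{\mathrm{TV}}\ :\ U_0\in SU(d),\ \|A_0\|\leq R\big\}, \]
where $\|\cdot\|$ is the operator norm. Writing $I_\nu$ for the modified Bessel function of complex order $\nu$, define
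\[ \lambda=\gamma\cdot\inf\{-1-\Re\nu\ :\ I_\nu(2/\gamma)=0\},\qquad r=\min(\gamma,\lambda),\qquad t_d=\frac{\log d}r. \]

\begin{theorem}
\label{thm:main}
Fix $\gamma>0$, $R\geq3$ and $0<\eps<1$. As $d\to\infty$,
\[ \mathsf D_d\big((1-\eps)t_d\big)\to1,\qquad \mathsf D_d\big((1+\eps)t_d\big)\to0. \]
Suppose moreover that $\lambda\leq\gamma$, that $U_0=I$ and that $A_0$ is standard Gaussian. Then the total variation distance from the spectrum of $U_t$ to that of a Haar matrix tends to $0$ uniformly over $t\geq(1+\eps)t_d$, and its supremum over $(1-\eps)t_d\leq t\leq(1-\eps)t_d+1$ tends to $1$.
\end{theorem}

Both terms in the minimum occur.

\begin{proposition}
\label{prop:rate}
We have $\lambda>0$ for all $\gamma>0$. As $\gamma\to0$, $\lambda/\gamma\to\infty$. As $\gamma\to\infty$, $\lambda=\gamma^{-1}+\frac12\gamma^{-3}+O(\gamma^{-5})$.
\end{proposition}

When $\gamma\to\infty$ with $d$ fixed, $U_{\gamma t}$ homogenises to the diffusion generated by $\Delta$, which suggests the mixing time $\gamma\log d$. For large fixed $\gamma$, the true constant is therefore strictly smaller than this prediction.

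In \cite{Perruchaud} the velocity lives on a sphere. The corresponding process $(\widetilde U,\widetilde A)$ is obtained from \eqref{eq:def} by letting the velocity be the diffusion generated by $\gamma$ times the Laplacian of the sphere of radius $\sqrt{d^2-1}$ in $\mathcal H$. For this process we prove a weaker statement. Let $\mathsf W_d(t)$ be its $L^1$ Wasserstein distance to equilibrium, maximised over initial states with $\|\widetilde A_0\|\leq R$. The underlying metric is the sum of the distances in $SU(d)$ and in $\mathcal H$, so the state space has diameter of order $d$.

\begin{proposition}
\label{prop:sphere}
Fix $\gamma>0$, $R\geq3$ and $0<\eps<1$. For some $C$ and all large $d$,
\[ \mathsf W_d\big((1-\eps)t_d\big)\geq d^{\eps/2},\qquad \mathsf W_d\big((1+\eps)t_d\big)\leq C\log d. \]
\end{proposition}

We do not prove cutoff in total variation for the spherical process, and we do not find the mixing time of the spectrum alone when $\lambda>\gamma$.

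The usual proof of cutoff on a group sums explicit eigenvalues over all representations. We have no such formula for \eqref{eq:def}, which is neither elliptic nor reversible. Instead, we show that finitely many representations decide the matter. Theorem \ref{thm:main} is deduced from four lemmas in Sections \ref{ssec:lower} to \ref{ssec:removal}, and Proposition \ref{prop:sphere} in Section \ref{ssec:sphere}. The lemmas and Proposition \ref{prop:rate} are proved in Part \ref{sec:proofs}.

Kinetic Brownian motion and its homogenisation were studied by Li \cite{Li} and by Angst, Bailleul and Tardif \cite{ABT}. The generator of \eqref{eq:def} is the scalar part of Bismut's hypoelliptic Laplacian on a compact group \cite{BismutGroup}. Exponential convergence of kinetic processes, with bounds on the rate, is proved for instance in \cite{BaudoinTardif,EberleLorler,KongTao}; such bounds do not locate a cutoff. Cutoff is known for the Dyson--Ornstein--Uhlenbeck process \cite{BCL}, for reversible diffusions of non-negative curvature under the product condition \cite{Salez}, and for Langevin dynamics in fixed dimension with vanishing noise \cite{LRS}. We know of no earlier cutoff theorem for a kinetic diffusion on a curved space of growing dimension.

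Several of our tools are borrowed. The limiting equation for $\E\Tr U_t$ is Kraichnan's \cite{Kraichnan}. Its link with random matrices, and its solution by continued fractions and Bessel functions, are found in the work of Frisch and Bourret \cite{FrischBourret} and of Guionnet and Mazza \cite{GuionnetMazza}. Continuing a Gibbs measure analytically through its Langevin equation is an idea of Parisi \cite{Parisi}; see Guionnet and Shlyakhtenko \cite{GS} for matrix models. Lemma \ref{lem:score} is a reverse logarithmic Sobolev inequality, obtained from an integration by parts in the manner of Bismut \cite{BismutBook}.

\section{Definitions and Proof Outline}

We write $\tau=\frac1d\Tr$ and $\|X\|_2^2=\tau(X^*X)$, so that the norm of $\mathcal H$ is $|X|=d\|X\|_2$. Unnormalised Schatten norms are denoted by $\|\cdot\|_{(p)}$. Constants $c,C>0$ never depend on $d$. A standard Gaussian $N$ in $\mathcal H$ satisfies (see \cite{AGZ})
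\begin{equation}
\label{eq:norm}
\Prob(\|N\|>3)\leq Ce^{-cd},\qquad \E\|N\|^k\leq(Ck)^{k/2}\quad(k\geq1).
\end{equation}
By invariance under right translations, we take $U_0=I$. The \emph{propagator} of a velocity path is $U(t,s)=U_tU_s^*$, where $\dot U=\ii AU$. We call a velocity path \emph{isotropic Gaussian} if $A=m+N$, with $m$ deterministic and continuous, and $N$ a continuous centred Gaussian process in $\mathcal H$ with covariance $K(t,s)\operatorname{Id}_{\mathcal H}$, $|K|\leq1$. The Ornstein--Uhlenbeck process is of this type, and remains so when conditioned on its values at finitely many times.

For a random element $X$ of $SU(d)$ with Haar density $h$, set $\Ent(X)=\int h\log h$ and $\Fis(X)=\int|\nabla h|^2/h$. The Ricci curvature of $SU(d)$ is $1/2$, so the logarithmic Sobolev and Talagrand inequalities \cite{BGL} read
\begin{equation}
\label{eq:LSI}
\Ent(X)\leq\Fis(X),\qquad W_2(\operatorname{Law}X,\mathrm{Haar})^2\leq4\Ent(X).
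\end{equation}
We write $\Gamma_s$ for an element of $SU(d)$, independent of everything else, distributed according to the heat kernel $e^{s\Delta}$ at the identity. Recall that $\frac{\dif}{\dif s}\Ent(\Gamma_sX)=-\Fis(\Gamma_sX)$.

Irreducible representations $\pi_\theta$ of $U(d)$ are indexed by signatures $\theta_1\geq\cdots\geq\theta_d$ in $\mathbb Z^d$. We write $d_\theta$ for the dimension, $\chi_\theta$ for the character, and $|\theta|=\sum|\theta_i|$ for the degree. The positive and negative entries of $\theta$ define two partitions $\theta^\pm$, and $\theta$ is \emph{fixed} if these do not depend on $d$. For a random $X\in SU(d)$, set
\[ S_\theta(X)=d_\theta\|\E\pi_\theta(X)\|_{(2)}^2. \]

\subsection{The lower bound}
\label{ssec:lower}

Let $g_d(t)=\E\tau(U_t)$ when $A_0$ is standard Gaussian.

\begin{lemma}[proved in Section \ref{ssec:Kraichnan}]
\label{lem:trace}
For this initial law, $\Var(\Tr U_t)\leq Ct$. There is a function $g$ such that $|g_d(t)-g(t)|\leq C_\sigma e^{\sigma t}d^{-2}$ for every $\sigma>0$. It satisfies $|g(t)|\leq C_\rho e^{-\rho t}$ for every $\rho<\lambda$. If $\lambda<\infty$, then $\max_{[t,t+1]}|g|\geq ce^{-\lambda t}$ for large $t$.
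\end{lemma}

Let $t=(1-\eps)t_d$. If $r=\gamma$, start from a velocity $a$ with $\|a\|\leq1$ and $|a|\geq d/2$. Then $\langle A_t,a\rangle/|a|$ has mean at least $d^\eps/2$ and variance at most $1$, whereas it is standard Gaussian at equilibrium. Hence $\mathsf D_d(t)\to1$.

If $r=\lambda$, take $A_0$ standard Gaussian. Lemma \ref{lem:trace} gives $t'\in[t,t+1]$ with
\begin{equation}
\label{eq:lower}
|\E\Tr U_{t'}|\geq cd^\eps,\qquad\Var(\Tr U_{t'})\leq C\log d.
\end{equation}
Under the Haar measure $\E|\Tr U|^2=1$, so the spectrum of $U_{t'}$ is at distance $1-o(1)$ from equilibrium. By \eqref{eq:norm}, $\mathsf D_d(t')\to1$, and $\mathsf D_d$ is non-increasing. To prove Theorem \ref{thm:main}, it remains to show that $\mathsf D_d((1+\eps)t_d)\to0$; the upper bound for the spectrum then follows from \eqref{eq:norm}.

\subsection{Representations of bounded degree}
\label{ssec:blocks}

Once the velocity is frozen on a grid of times, $U_t$ becomes a product of independent factors. Let $\E_{a,b}$ denote expectation for the Ornstein--Uhlenbeck bridge from $a$ to $b$ of duration $T$.

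\begin{lemma}[proved in Sections \ref{ssec:standard} to \ref{ssec:Wick}]
\label{lem:block}
Fix $0<\rho<r$ and $T\geq1$. For $d$ large, there is a set $\mathcal G\subset\mathcal H^2$ with the following properties.
\begin{itemize}
\item If $\|A_0\|\leq R$, then $\Prob((A_t,A_{t+T})\notin\mathcal G)\leq Ce^{-cd}$ for all $t\geq0$.
\item For $\theta$ fixed of degree $n\geq1$, $d$ large and $(a,b)\in\mathcal G$, we can write
\[ \E_{a,b}\,\pi_\theta(U_T)=\sum_{0\leq p\leq n/2}M_p, \]
where $\rank M_p\leq C_{n,T}\,d^{n-2p}$ and $\|M_p\|\leq C_nT^{2n}e^{-\rho T(n-p)}$. The constant $C_n$ does not depend on $T$.
\end{itemize}
\end{lemma}

Thus the directions that decay more slowly are also less numerous. Choose $\rho<r$ with $\rho(1+\eps/2)\geq r(1+\eps/4)$, and let $J=\lceil(1+\eps/2)t_d/T\rceil$. Let $Y$ be a product of $J$ independent bridge propagators with endpoints in $\mathcal G$. Apply H\"older's inequality, with the norm $\|\cdot\|_{(2J)}$ on each factor. Since $\|M\|_{(2J)}\leq\|M\|(\rank M)^{1/2J}$ and $\rho TJ\geq(1+\eps/4)\log d$, we get
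\begin{align*}
\|\E\pi_\theta(Y)\|_{(2)}
&\leq C_{n,T}^{1/2}\big((n+1)C_nT^{2n}\big)^J\max_pe^{-\rho TJ(n-p)}d^{n/2-p}\\
&\leq C_{n,T}^{1/2}\big((n+1)C_nT^{2n}\big)^Jd^{-n/2-\eps/8}.
\end{align*}
If $T$ is large enough, the $J$th power is $O(d^{\eps/16})$. Also $d_\theta\leq d^n$. So for any given $k$, we can fix $T$ such that
\begin{equation}
\label{eq:lowdegree}
\max_{1\leq|\theta|\leq k}S_\theta(Y)\to0,
\end{equation}
uniformly in the endpoints.

\subsection{From bounded degree to all degrees}

For an arbitrary random matrix, \eqref{eq:lowdegree} says nothing about total variation. For Gaussian velocities, it is enough after a heat flow whose duration is an arbitrarily small multiple of $\log d$.

\begin{lemma}[proved in Sections \ref{ssec:Poisson} and \ref{ssec:zerofree}]
\label{lem:degree}
Let $\eta>0$ and let $k>10/\eta$ be an integer. For each $d$, let $Y$ be the propagator of an isotropic Gaussian velocity over a time $O(\log d)$. If \eqref{eq:lowdegree} holds, then $\Ent(\Gamma_{\eta\log d}Y)\to0$.
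\end{lemma}

\subsection{Removing the heat flow}
\label{ssec:removal}

The kinetic motion can do the work of the heat flow, at a cost that does not depend on the dimension.

\begin{lemma}[proved in Section \ref{ssec:score}]
\label{lem:score}
Let $V$ be the propagator of a bridge of duration $2$ whose endpoints have norm at most $R+3$. Let $X$ be independent of $V$, with a smooth positive density. Then
\[ \Fis(XV)\leq C_0\big(\Ent(X)-\Ent(XV)\big)+C_0e^{-cd},\qquad\Ent(XV)\leq C_0d^2, \]
where $c$ and $C_0$ depend only on $\gamma$ and $R$.
\end{lemma}

We can now conclude. Let $t=(1+\eps)t_d$, $L=\lfloor\eps t_d/8\rfloor$ and $s=\eta\log d$. By Stirling's formula, we can fix $\eta>0$ so small that
\begin{equation}
\label{eq:eta}
\frac{(C_0s)^{L-1}}{(L-1)!}\leq d^{-3}
\end{equation}
for large $d$. Then fix $k>10/\eta$, and then $T$ as in \eqref{eq:lowdegree}.

Cut $[0,t]$ into $L$ intervals of length $2$, followed by $J$ intervals of length $T$ and a remainder. Condition on the velocity at all the endpoints. Outside an event of probability $O(e^{-cd})$, these velocities have norm at most $R+3$, and those of the $J$ long intervals form pairs in $\mathcal G$. Fix any such values, for each $d$. Then
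\[ U_t=Y'\,Y\,V_1\cdots V_L \]
with independent factors, where $Y'$ comes from the remainder, $Y$ from the long intervals and the $V_j$ from the short ones.

Let $H_j(x)=\Ent(\Gamma_xYV_1\cdots V_j)$. This is non-increasing in $j$, and $H_0(s)\to0$ by Lemma \ref{lem:degree}. For $0\leq x<s$, set
\[ u_j(x)=H_j(s-x)-H_0(s)-C_0e^{-cd}x. \]
Then $u_j(0)\leq0$, and Lemma \ref{lem:score} gives $u_1\leq C_0d^2$ and $u_j'\leq C_0(u_{j-1}-u_j)$. Therefore
\[ u_j(x)\leq C_0\int_0^xe^{-C_0(x-y)}u_{j-1}(y)\,\dif y,\qquad\text{so}\qquad u_j(x)\leq C_0d^2\frac{(C_0x)^{j-1}}{(j-1)!} \]
by induction. Let $x\to s$, and use \eqref{eq:eta} and the lower semicontinuity of entropy. Multiplication by $Y'$ decreases entropy, so conditionally on the grid velocities,
\begin{equation}
\label{eq:quenched}
\Ent(U_t)\leq H_0(s)+C_0se^{-cd}+C_0/d\to0.
\end{equation}
The convergence is uniform, since the admissible values were chosen arbitrarily.

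The conditioning includes $A_t$. By Pinsker's inequality, the law of $(U_t,A_t)$ is thus within $o(1)$ of $\mathrm{Haar}\otimes\operatorname{Law}(A_t)$. Finally, $A_t$ is Gaussian with mean $e^{-\gamma t}A_0$ and covariance $1-e^{-2\gamma t}$. Its entropy relative to the standard Gaussian is $O(d^2e^{-2\gamma t})=o(1)$. This proves Theorem \ref{thm:main}.

\subsection{Constant speed}
\label{ssec:sphere}

We prove Proposition \ref{prop:sphere}. With $n=d^2-1$, the spherical velocity solves
\[ \dif\widetilde A_t=\sqrt{2\gamma}\Big(\dif W_t-\frac1n\widetilde A_t\langle\widetilde A_t,\dif W_t\rangle\Big)-\gamma\frac{n-1}n\widetilde A_t\,\dif t. \]
Run \eqref{eq:def} with the same noise and initial state. The difference $D=\widetilde A-A$ satisfies $\dif D=-\gamma D\,\dif t+\frac\gamma n\widetilde A\,\dif t+\dif M$, where the martingale $M$ has total quadratic variation $2\gamma t$. Hence $\E|D_t|^2\leq4$. By bi-invariance of the metric,
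\[ \operatorname{dist}(U_t,\widetilde U_t)\leq\operatorname{dist}(U_0,\widetilde U_0)+\int_0^t|A_u-\widetilde A_u|\,\dif u. \]
The two equilibria are at Wasserstein distance $O(1)$. So the distances to equilibrium of the two processes differ by $O(1+t)$, and it is enough to consider \eqref{eq:def}.

At time $(1+\eps)t_d$, its distance tends to $0$ by \eqref{eq:quenched} and \eqref{eq:LSI}. The exceptional event contributes $O(de^{-cd})$ and the velocity $O(de^{-\gamma t})$.

Let now $t=(1-\eps)t_d$. If $r=\gamma$, the distance is at least $|\E A_t|\geq cd^\eps$. If $r=\lambda$, the trace is $1$-Lipschitz, so by \eqref{eq:lower} the distance at time $t'$ is at least $cd^\eps$ for Gaussian $A_0$. The last display, applied to two solutions of \eqref{eq:def} with the same noise, shows that the semigroup expands Wasserstein distances by at most $1+1/\gamma$. The lower bound therefore holds at time $t$ as well. It persists when $A_0$ is uniform on the part of the sphere where $\|A_0\|\leq R$, since that law is at distance $O(1)$ from the Gaussian. Convexity of the distance concludes the proof.

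\section{Proof of the Lemmas}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:trace} and Proposition \ref{prop:rate}}
\label{ssec:Kraichnan}

Let $(e_\alpha)$ be an orthonormal basis of $\mathcal H$. For any complex matrix $X$,
\begin{equation}
\label{eq:magic}
\sum_\alpha e_\alpha Xe_\alpha=\tau(X)I-d^{-2}X,\qquad\sum_\alpha|\tau(e_\alpha X)|^2\leq d^{-2}\|X\|_2^2.
\end{equation}
Let $A=m+N$ be isotropic Gaussian with $|K(t,u)|\leq e^{-\gamma|t-u|}$. For $s<u<t$, the derivative of $U(t,s)$ with respect to $A_u$ in the direction $e_\alpha$ is $\ii U(t,u)e_\alpha U(u,s)$. If $P$ is a product of boundedly many propagators within $[0,t]$ and of their inverses, and $\xi$ is a deterministic matrix, then the Gaussian Poincar\'e inequality gives
\begin{equation}
\label{eq:variance}
\Var\tau(P\xi)\leq Ctd^{-2}\|\xi\|_2^2.
\end{equation}
This contains the first claim of the lemma. Gaussian integration by parts gives
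\begin{equation}
\label{eq:IBP}
\partial_t\E U(t,s)=\ii m_t\E U(t,s)-\int_s^tK(t,u)\,\E\big[\tau(U(t,u))U(u,s)\big]\dif u+O(d^{-2}).
\end{equation}

In the stationary case, take the trace and use \eqref{eq:variance} on both factors. With $*$ the convolution on $\mathbb R_+$,
\[ g_d'=-(e^{-\gamma\cdot}g_d)*g_d+f_d,\qquad|f_d(t)|\leq C(1+t)d^{-2}. \]
By the Arzel\`a--Ascoli theorem, a subsequence converges to a solution of
\[ g'=-\kappa_0*g,\qquad\kappa_0(t)=e^{-\gamma t}g(t),\qquad g(0)=1,\qquad|g|\leq1. \]
We will use the variation of constants formula
\begin{equation}
\label{eq:Duhamel}
y'=-\kappa_0*y+f\quad\Longrightarrow\quad y=y(0)g+g*f.
\end{equation}
It shows that $D=g_d-g$ satisfies $D=g*\big(f_d-(e^{-\gamma\cdot}D)*g_d\big)$. Writing $[f]_\sigma=\int_0^\infty e^{-\sigma t}|f(t)|\dif t$, we get
\[ [D]_\sigma\leq\sigma^{-1}[f_d]_\sigma+\sigma^{-2}[D]_{\sigma+\gamma}. \]
Hence $[D]_\sigma=O(d^{-2})$, first for $\sigma\geq2$, then for all $\sigma>0$ by steps of $\gamma$. The same identity gives $e^{-\sigma t}|D(t)|\leq[f_d]_\sigma+\sigma^{-1}[D]_{\sigma+\gamma}=O(d^{-2})$.

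The Laplace transform of $g$ satisfies $|\hat g(z)|\leq1/\Re z$ for $\Re z>0$, and
\begin{equation}
\label{eq:fraction}
\hat g(z)=\frac1{z+\hat g(z+\gamma)}.
\end{equation}
By the recurrence $I_{\nu-1}(x)-I_{\nu+1}(x)=\frac{2\nu}xI_\nu(x)$, the function
\[ h(z)=I_{z/\gamma}(2/\gamma)\big/I_{z/\gamma-1}(2/\gamma) \]
solves \eqref{eq:fraction} too. Both functions vanish at $+\infty$, and $|\hat g-h|(z)=|\hat gh|(z)\,|\hat g-h|(z+\gamma)$, so $\hat g=h$. The numerator and denominator of $h$ have no common zero, since the recurrence would propagate it to orders of arbitrarily large real part. The poles of $\hat g$ are therefore exactly the points $\gamma(\nu+1)$ with $I_\nu(2/\gamma)=0$.

Iterating \eqref{eq:fraction} shows that in any right half-plane, $\hat g(z)=1/z+O(|z|^{-2})$ for large $|z|$. Such a half-plane contains finitely many poles, and we may shift the contour in the inversion formula. This gives the upper bound on $g$. If $\lambda<\infty$, it also gives $g(t)=t^je^{-\lambda t}(Q(t)+o(1))$, with $j\geq0$ and $Q$ a non-zero finite combination of functions $e^{\ii\omega t}$, $\omega\in\mathbb R$. By equivalence of norms on the span of these functions, $\max_{[t,t+1]}|Q|$ is bounded below. Lemma \ref{lem:trace} is proved.

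We turn to Proposition \ref{prop:rate}. If $z=\gamma(\nu+1)$ is a pole, the rapidly decaying sequence $\psi_n=\ii^nI_{\nu+1+n}(2/\gamma)$ satisfies $\psi_{-1}=0$ and
\[ \ii(\psi_{n-1}+\psi_{n+1})-\gamma n\psi_n=z\psi_n,\qquad n\geq0. \]
Normalise it in $\ell^2$. Then $|\Im z|\leq2$ and $-\Re z=\gamma\sum n|\psi_n|^2>0$, so $\lambda>0$. If $\lambda/\gamma$ stayed bounded along a sequence $\gamma\to0$, the vectors $\psi$ of the rightmost poles would be precompact in $\ell^2$. A limit would be a unit eigenvector of the adjacency operator of the half-line, which has none.

For large $\gamma$, a pole with $\Re z\geq-\gamma/2$ solves $z=-\hat g(z+\gamma)$, so $|z|\leq2/\gamma$. By Rouch\'e's theorem there is exactly one. Applying \eqref{eq:fraction} twice gives $-1/z=\gamma+z+\frac1{2\gamma}+O(\gamma^{-3})$, and the expansion of $\lambda$ follows.

\subsection{The standard representation}
\label{ssec:standard}

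Until the end of Section \ref{ssec:Wick}, $C$ does not depend on $T$, and $o(1)$ refers to $d\to\infty$ with $T$ fixed. Under $\E_{a,b}$, the velocity has mean $m_t=\beta_{T-t}a+\beta_tb$, where $\beta_t=\sinh(\gamma t)/\sinh(\gamma T)\leq e^{-\gamma(T-t)}$, and covariance
\[ K(t,u)=e^{-\gamma(t-u)}\frac{(1-e^{-2\gamma u})(1-e^{-2\gamma(T-t)})}{1-e^{-2\gamma T}},\qquad u\leq t. \]
Let $G(t,s)=\E_{a,b}U(t,s)$. We claim that if $\|a\|,\|b\|\leq R+6$ and $d$ is large, then
\begin{equation}
\label{eq:onebody}
\|G(t,s)\|\leq Ce^{-\rho(t-s)},\qquad0\leq s\leq t\leq T.
\end{equation}

Set $\kappa(t,u)=K(t,u)\tau(G(t,u))$. By \eqref{eq:IBP} and \eqref{eq:variance},
\[ \partial_tG(t,s)=\ii m_tG(t,s)-\int_s^t\kappa(t,u)G(u,s)\,\dif u+o(1). \]
Let $h(u)=e^{-\gamma u}+e^{-\gamma(T-u)}$, so that $\|m_u\|\leq Ch(u)$. The stationary velocity is obtained by replacing $a$ and $b$ with Gaussian matrices, keeping the same $N$. This changes $U(t,u)$ by at most $C\int_u^th\leq C(h(u)+h(t))$ in expected norm. Since $g_d\to g$, the formula for $K$ yields
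\[ |\kappa(t,u)-\kappa_0(t-u)|\leq Ce^{-\gamma(t-u)}\big(h(u)+h(t)\big)+o(1). \]
Now apply \eqref{eq:Duhamel} and the bound $|g(t)|\leq Ce^{-\rho t}$. For $d$ large, the function $w(t)=e^{\rho(t-s)}\|G(t,s)\|$ satisfies
\[ w(t)\leq C+C\int_s^t\Big(h(u)+\int_u^Te^{-(\gamma-\rho)(v-u)}\big(h(u)+h(v)\big)\dif v\Big)w(u)\,\dif u. \]
Because $\rho<\gamma$, the integral of the large bracket over $[0,T]$ is bounded independently of $T$. Gr\"onwall's lemma gives \eqref{eq:onebody}.

\subsection{The adjoint representation}
\label{ssec:adjoint}

Let $Z(u,v)=\E_{a,b}[U_v^*U_u]$, let $Z^0$ be its traceless part, and set
\[ \Theta(a,b)=\int_0^T\!\!\int_0^Te^{-\rho(2T-u-v)}\|Z^0(u,v)\|_2\,\dif u\,\dif v. \]
We define $\mathcal G$ by the conditions $\|a\|,\|b\|\leq R+3$ and $\Theta(a,b)\leq C_1T^2e^{-\rho T}$, for a large constant $C_1$ independent of $T$.

Let us show that $\mathcal G$ is likely. Fix $\|a\|\leq R+3$, and let $b$ have the law of $A_T$ given $A_0=a$. By symmetry, consider $v\leq u$. The process $B_t=U_t^*A_tU_t$ satisfies $\dif B=U^*(\dif A)U$, so it is again an Ornstein--Uhlenbeck process started at $a$. Moreover $\partial_u(U_v^*U_u)=\ii U_v^*U_uB_u$. Replacing $B_t$ with $B_t-e^{-\gamma t}a$ in this equation changes the solution by at most $Ce^{-\gamma v}$, and makes its law invariant under conjugation. Averaging over $b$, we obtain
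\[ \|\E Z^0(u,v)\|_2\leq Ce^{-\gamma v}. \]

The derivative of $Z(u,v)$ with respect to $b$ in the direction $e_\alpha$ is
\[ \ii\int_0^u\beta_s\,\E_{a,b}[U_v^*U(u,s)e_\alpha U_s]\,\dif s-\ii\int_0^v\beta_s\,\E_{a,b}[U_s^*e_\alpha U(v,s)^*U_u]\,\dif s. \]
If $(P,Q)$ is a pair of random unitary matrices and $(P',Q')$ an independent copy, then \eqref{eq:magic} gives
\[ \sum_\alpha\|\E[Pe_\alpha Q]\|_2^2=\E\big[\tau(P'^*P)\,\tau(Q'^*Q)\big]+O(d^{-2}). \]
In each integral above, one of $P$ and $Q$ is $U_s$ or $U_s^*$. The corresponding trace concentrates around $\|G(s,0)\|_2^2$, and the other has modulus at most $1$. Also $\|b\|\leq R+6$ with probability $1-o(1)$. The Poincar\'e inequality in $b$ and \eqref{eq:onebody} now give
\[ \E\|Z-\E Z\|_2\leq C\int_0^T\beta_se^{-\rho s}\dif s+o(1)\leq Ce^{-\rho T}. \]
Thus $\E\|Z^0(u,v)\|_2\leq Ce^{-\rho\min(u,v)}$, and $\E\Theta\leq CT^2e^{-\rho T}$. The map $b\mapsto\Theta(a,b)$ is $2T^3/d$-Lipschitz on $\mathcal H$. Gaussian concentration and \eqref{eq:norm} give the first point of Lemma \ref{lem:block}.

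Now let $(a,b)\in\mathcal G$, and let $\xi$ be a traceless complex matrix with $\|\xi\|_2=1$. Set $\Xi(u)=\E_{a,b}[U_u\xi U_T^*]$. Integration by parts and \eqref{eq:variance} give, up to errors that are $o(1)$ in $\|\cdot\|_2$ uniformly in $\xi$,
\begin{align*}
\Xi'(u)&=\ii m_u\Xi(u)-\int_0^u\kappa(u,v)\Xi(v)\,\dif v\\
&\qquad+\int_0^TK(u,v)\,\tau\big(Z(u,v)\xi\big)G(T,v)^*\dif v,\\
\partial_uG(T,u)&=-\ii G(T,u)m_u+\int_u^T\kappa(v,u)G(T,v)\,\dif v.
\end{align*}
In the second equation the error is $o(1)$ in operator norm. Integrate the derivative of $G(T,u)\Xi(u)$ over $[0,T]$. The terms containing $m$ cancel, and so do those containing $\kappa$, by Fubini's theorem. What remains is
\begin{multline*}
\E_{a,b}[U_T\xi U_T^*]=G(T,0)\xi G(T,0)^*\\
+\int_0^T\!\!\int_0^TK(u,v)\,\tau\big(Z^0(u,v)\xi\big)G(T,u)G(T,v)^*\dif u\,\dif v+o(1).
\end{multline*}
By \eqref{eq:onebody}, the double integral is at most $C\Theta(a,b)$. Identify $\mathbb C^d\otimes\overline{\mathbb C^d}$ with the space of matrices, and let $\Pi$ be the orthogonal projection on the scalar ones. We have shown that for $d$ large,
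\begin{equation}
\label{eq:twobody}
\big\|\E_{a,b}[U_T\otimes\overline U_T]-\Pi\big\|\leq CT^2e^{-\rho T}.
\end{equation}

\subsection{End of the proof of Lemma \ref{lem:block}}
\label{ssec:Wick}

The representation $\pi_\theta$ acts on a subspace $V_\theta$ of the tensor product of $|\theta^+|$ copies of $\mathbb C^d$ and $|\theta^-|$ copies of its conjugate. It does not occur in a product with fewer factors. Hence $\Pi$, acting on any two factors of opposite types, vanishes on $V_\theta$.

Expand the expectation of the tensor product of the matrices $U_T$ and $\overline U_T$ by the moment-cumulant formula. This gives a sum, over the partitions of the $n$ factors, of tensor products of cumulants. We claim that for every $\delta>0$ and $d$ large:
\begin{itemize}
\item the cumulant of a pair $(U_T,\overline U_T)$ is within $\delta$ in norm of an operator of rank at most $C_{\delta,T}$;
\item every other cumulant of $2$ to $n$ factors has norm at most $\delta$.
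\end{itemize}

Truncate the series of iterated integrals for $U_T$, and replace the integrals with Riemann sums. By \eqref{eq:norm}, this approximates $U_T$ in $L^n$ for the operator norm, uniformly in $d$. The trace of a GUE matrix can be restored at a cost $O(1/d)$. So it suffices to prove the claim for a fixed polynomial in $a$, $b$ and independent GUE matrices.

First use the adjoint of this polynomial in place of its conjugate. By Wick's formula, a cumulant of $j$ factors is a bounded sum over pairings that connect all $j$ factors. A pairing with $e$ pairs contributes $d^{-e}$, times a trace of size $O(d)$ for each closed loop, times an operator $(B_1\otimes\cdots\otimes B_j)\sigma$. Here the $B_i$ are bounded matrices and $\sigma$ permutes the factors. Contract first $j-1$ pairs forming a spanning tree. They create no loop, and each later contraction adds at most one. So the scalar coefficient is $O(d^{1-j})$.

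Now transpose the adjoint factors, which turns them into conjugates. Suppose $\sigma$ sends exactly $p$ factors of the first type to the second, so that $p\leq j/2$. Its partial transpose is $d^p$ times a partial isometry of rank $d^{j-2p}$. The contribution therefore has norm $O(d^{1-j+p})$. This is $O(1/d)$ unless $j=2$ and $p=1$, and in that case the rank is at most one. The claim follows.

By the claim, \eqref{eq:onebody} and \eqref{eq:twobody}, the cumulant of $(U_T,\overline U_T)$ is $\Pi+Q+O(\delta)$, where $Q$ has bounded rank and $\|Q\|\leq CT^2e^{-\rho T}+\delta$. The cumulants of a single factor have norm at most $Ce^{-\rho T}$. Take $\delta=e^{-\rho Tn}$ and compress the expansion to $V_\theta$, which removes all terms containing $\Pi$. Let $M_p$ collect the terms with $p$ copies of $Q$ and $n-2p$ single factors, and add the terms of size $O(\delta)$ to $M_0$. These operators have the required ranks and norms.

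\subsection{The Poisson kernel}
\label{ssec:Poisson}

Consider Hua's kernel \cite{Hua} on $U(d)$,
\[ P_q(V)=\frac{(1-q^2)^{d^2}}{\det(1-qV)^d\det(1-qV^{-1})^d}=\sum_\theta p_\theta(q)\,d_\theta\chi_\theta(V),\qquad|q|<1. \]
Its logarithm is a single trace up to a constant, which makes it easier to handle than the heat kernel. We need three facts about its coefficients.
\begin{enumerate}
\item[(a)] We have $p_0=1$ and $p_\theta\geq0$ on $[0,1)$. The $j$th Taylor coefficient of $P_q$ at $q=0$ involves only signatures with $|\theta|\leq j$.
\item[(b)] For complex $|q|\leq1/2$, $|p_\theta(q)|\leq3^{|\theta|}$.
\item[(c)] Every irreducible representation of $SU(d)$ has a signature $\theta$ for which $p_\theta(q)\geq\frac12q^{10c_\theta}$ whenever $0<q\leq1/16$. Here $c_\theta$ is the eigenvalue of $-\Delta$ on its coefficients.
\end{enumerate}

Let $w_{\alpha/\theta}$ be the skew Schur function of the shape $\{(i,j):\theta_i<j\leq\alpha_i\}$, evaluated at $d$ variables equal to $q$. It counts semistandard fillings with entries at most $d$, with a weight $q$ for each box, and it is zero unless $\alpha_i\geq\theta_i$ for all $i$. In particular $w_\alpha=q^{|\alpha|}d_\alpha$ for a partition $\alpha$. Cauchy's identity \cite{Macdonald} gives $\det(1-qV)^{-d}=\sum_\alpha w_\alpha\chi_\alpha(V)$, summed over partitions with at most $d$ rows. Hence
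\begin{equation}
\label{eq:skew}
\mathcal Z\,p_\theta d_\theta=\sum_\alpha w_\alpha w_{\alpha/\theta},\qquad\mathcal Z=\sum_\alpha w_\alpha^2=(1-q^2)^{-d^2}.
\end{equation}
Each term has degree at least $|\theta|$ in $q$, and (a) follows.

For real $q$, a change of variables in Weyl's integration formula shows that $P_q$ is the density of $(V+q)(1+qV)^{-1}$, with $V$ Haar distributed. So
\[ p_\theta(q)=\E\,\chi_\theta\big((1+qV)(V+q)^{-1}\big)/d_\theta, \]
and this extends analytically. For $|q|\leq1/2$, the eigenvalues of the argument have modulus in $[1/3,3]$. The weights of $\pi_\theta$ have $\ell^1$ norm at most $|\theta|$, so (b) holds.

For (c), suppose first that $\theta^+$ and $\theta^-$ have at most $d/4$ rows. If $\alpha$ has at most $3d/4$ rows, then $\alpha/\theta$ consists of $\alpha/\theta^+$ and a rotated copy of $\theta^-$, with no row or column in common. So $w_{\alpha/\theta}=w_{\theta^-}\sum_\zeta c^\alpha_{\theta^+\zeta}w_\zeta$, in terms of Littlewood--Richardson coefficients. Keep only the $\zeta$ with at most $d/2$ rows, for which the restriction on $\alpha$ is automatic. Then \eqref{eq:skew} gives
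\[ \mathcal Z\,p_\theta d_\theta\geq w_{\theta^-}w_{\theta^+}\sum_{\zeta\text{ with at most }d/2\text{ rows}}w_\zeta^2. \]
Let $\omega_j=(1,\ldots,1,0,\ldots,0)$ have $j$ ones, and note that $d_{\theta+\omega_j}\leq\binom djd_\theta$ for every signature. Removing the first column shows that the $\zeta$ with exactly $j$ rows contribute at most $q^{2j}\binom dj^2\mathcal Z$ to $\mathcal Z$. The sum over $j>d/2$ is at most $(4q)^d\mathcal Z\leq\mathcal Z/2$. Since $d_\theta\leq d_{\theta^+}d_{\theta^-}$, we obtain $p_\theta\geq\frac12q^{|\theta|}$.

Next, sliding the first $j$ rows of a semistandard filling one step to the right leaves it semistandard. So $w_{(\alpha+\omega_j)/(\theta+\omega_j)}\geq w_{\alpha/\theta}$. Weyl's dimension formula gives $w_{\alpha+\omega_j}\geq q^jw_\alpha$. Therefore, for every signature,
\[ p_{\theta+\omega_j}\geq(q/2)^dp_\theta\geq q^{5d/4}p_\theta. \]

Finally, write a highest weight of $SU(d)$ as $\sum_{0<j<d}n_j\omega_j$, and replace $\omega_j$ with $\omega_j-\omega_d$ for $j\geq3d/4$. Apply the first bound to the sum of the terms with $\min(j,d-j)\leq d/4$, and add the other terms one by one using the second. This gives $p_\theta\geq\frac12q^{5\sum n_j\min(j,d-j)}$. The formula for the Casimir eigenvalue gives
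\[ c_\theta\geq\frac1d\sum_jn_j\,j(d-j)\geq\frac12\sum_jn_j\min(j,d-j), \]
and (c) follows.

\subsection{Proof of Lemma \ref{lem:degree}}
\label{ssec:zerofree}

Let $Y'$ be an independent copy of $Y$, and set
\[ F(q)=\E P_q(Y^{-1}Y')=\sum_\theta p_\theta(q)S_\theta(Y). \]
The matrix $Y^{-1}Y'$ is the propagator of a concatenation of two isotropic Gaussian velocities. Let $\ell=O(\log d)$ be at least $1$ and at least their total duration. We claim that on the complex disc $|q|<q_0=c/\ell^2$,
\begin{equation}
\label{eq:zerofree}
F=e^\Psi,\qquad\Psi\text{ holomorphic},\qquad\Psi(0)=0,\qquad|\Psi|\leq Cd^2.
\end{equation}

By Montel's theorem, it is enough to prove this with uniform constants for a discretisation $V(X)=e^{\ii\delta X_n}\cdots e^{\ii\delta X_1}$, $n\delta\leq\ell$. Here $X\in\mathcal H^n$ is Gaussian with some mean $m$ and covariance $K\otimes\operatorname{Id}$, $|K_{ij}|\leq1$. Give the complexification of $\mathcal H^n$ the norm $\max_j\|X_j\|$. Let $\mathcal T_y$ be the convex set on which the anti-Hermitian part has norm at most $y$. On $\mathcal T_{2/\ell}$, all partial products in $V(X)$ and their inverses have norm at most $e^2$. For small $|q|$, the function
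\[ f_q(X)=-d\Tr\log(1-qV(X))-d\Tr\log(1-qV(X)^{-1}) \]
is holomorphic there, with $|\partial_qf_q|\leq Cd^2$. Its gradient for the bilinear extension of $\langle\cdot,\cdot\rangle$ satisfies $\|\nabla_jf_q\|\leq C|q|\delta$. If $c$ is small and $|q|<q_0$, the vector field $\mathsf b_q=K\nabla f_q$ thus has norm at most $C|q|\ell\leq1/(2\ell)$ on $\mathcal T_{2/\ell}$. By Cauchy's estimate, it is $\frac12$-Lipschitz on $\mathcal T_{1/\ell}$.

Let $(X^0_u)_{u\in\mathbb R}$ be the stationary solution of $\dif X^0=-(X^0-m)\dif u+\sqrt{2K}\,\dif B$, for an auxiliary Brownian motion $B$. By the contraction principle, the equation
\[ D_u=\int_{-\infty}^ue^{-(u-v)}\,\mathsf b_q(X^0_v+D_v)\,\dif v \]
has a unique solution with $\sup_u\|D_u\|\leq1/\ell$. It is holomorphic in $q$, as a uniform limit of Picard iterates. For real $q$, the process $X^0+D$ is a stationary, adapted, Hermitian solution of
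\[ \dif X=\big(-(X-m)+K\nabla f_q(X)\big)\dif u+\sqrt{2K}\,\dif B. \]
This is the Langevin equation of the Gaussian law tilted by $e^{f_q}$. Two solutions with the same noise approach each other, so the tilted law is the only invariant one. Hence, for real $q$,
\[ \frac{F'(q)}{F(q)}=-\frac{2qd^2}{1-q^2}+\E\big[(\partial_qf_q)(X^0_0+D_0)\big]. \]
The right hand side is holomorphic and bounded by $Cd^2$ on the whole disc. Integrating it gives \eqref{eq:zerofree}.

By (a), (b) and \eqref{eq:lowdegree}, the Taylor coefficients of $F$ of orders $1$ to $k$ tend to $0$. So do those of $\Psi$, which are fixed polynomials in them without constant term. Take $q=d^{-\eta/5}$. Since $k\eta/5>2$, Cauchy's estimates and \eqref{eq:zerofree} give
\[ |\Psi(q)|\leq o(1)+Cd^2(q/q_0)^{k+1}\to0. \]
Let $s=\eta\log d$, so that $e^{-2s}=q^{10}$, and let $h$ be the density of $\Gamma_sY$. Sum over the non-trivial representations of $SU(d)$, with the signatures given by (c). Plancherel's formula yields
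\[ \Ent(\Gamma_sY)\leq\int(h-1)^2=\sum e^{-2sc_\theta}S_\theta(Y)\leq2\big(F(q)-1\big)\to0. \]

\subsection{Proof of Lemma \ref{lem:score}}
\label{ssec:score}

On $[0,1]$, the bridge solves an equation
\[ \dif A_t=(-\gamma_tA_t+b_t)\,\dif t+\sqrt{2\gamma}\,\dif W_t, \]
where $b_t$ is deterministic and $\gamma_t=\gamma\coth(\gamma(2-t))$ is bounded. Let $\phi(t)=6t(1-t)$ on $[0,1]$, extended by zero. For $\xi\in\mathcal H$, set $\xi_t=U_t\xi U_t^*$ and
\[ \sigma_t\xi=\frac1{\sqrt{2\gamma}}\big((\phi'+\gamma_t\phi)\xi_t+\ii\phi\,[A_t,\xi_t]\big). \]
This defines an adapted operator on $\mathcal H$, of norm at most $C(1+\|A_t\|)$. Shifting $W$ in the direction $\int_0^\cdot\sigma_t\xi\,\dif t$ moves $A_t$ in the direction $\phi(t)\xi_t$. It therefore moves $V=U_2$ in the direction
\[ \ii V\int_0^1\phi(t)\,U_t^*\xi_tU_t\,\dif t=\ii V\xi. \]
Let $\mathcal M=\int_0^1\sigma_t^*\dif W_t$. Integration by parts on Wiener space gives $\E[\partial_\xi f(XV)]=\E[f(XV)\langle\xi,\mathcal M\rangle]$ for smooth $f$, where $\partial_\xi$ is the left-invariant derivative. The logarithmic gradient of the density of $XV$ is thus $-\E[\mathcal M\mid XV]$, and
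\[ \Fis(XV)=\E\big|\E[\mathcal M\mid XV]\big|^2\leq\E|\mathcal M|^2\leq Cd^2. \]
With \eqref{eq:LSI}, this proves the second claim.

Write $\mathcal M=\mathcal M'+\mathcal M''$, where $\mathcal M'$ is the integral over the times at which $\|A_t\|\leq2R+9$. By \eqref{eq:norm}, $\E|\mathcal M''|^2\leq Ce^{-cd}$. The integrand of $\mathcal M'$ is bounded, so $\E e^{\langle\xi,\mathcal M'\rangle}\leq e^{C|\xi|^2/2}$ for all $\xi$. Let $\mathcal K$ be the relative entropy of the conditional law of the bridge given $XV$, with respect to its unconditional law. The entropy inequality gives
\[ \big\langle\xi,\E[\mathcal M'\mid XV]\big\rangle\leq\mathcal K+C|\xi|^2/2\quad\text{for all }\xi, \]
so $|\E[\mathcal M'\mid XV]|^2\leq2C\mathcal K$. Now $\E\mathcal K$ is the mutual information between the bridge and $XV$. Given the bridge, $XV$ is a translate of $X$, so this information equals $\Ent(X)-\Ent(XV)$. We conclude that
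\[ \Fis(XV)\leq4C\big(\Ent(X)-\Ent(XV)\big)+2\E|\mathcal M''|^2, \]
which is the first claim.

\begin{thebibliography}{99}

\bibitem{AGZ} G.~W. Anderson, A.~Guionnet and O.~Zeitouni, \emph{An introduction to random matrices}, Cambridge University Press, 2010.

\bibitem{ABT} J.~Angst, I.~Bailleul and C.~Tardif, \emph{Kinetic Brownian motion on Riemannian manifolds}, Electron. J. Probab. \textbf{20} (2015).

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux, \emph{Analysis and geometry of Markov diffusion operators}, Springer, 2014.

\bibitem{BaudoinTardif} F.~Baudoin and C.~Tardif, \emph{Hypocoercive estimates on foliations and velocity spherical Brownian motion}, Kinet. Relat. Models \textbf{11} (2018).

\bibitem{BismutBook} J.-M. Bismut, \emph{Large deviations and the Malliavin calculus}, Birkh\"auser, 1984.

\bibitem{BismutGroup} J.-M. Bismut, \emph{The hypoelliptic Laplacian on a compact Lie group}, J. Funct. Anal. \textbf{255} (2008).

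\bibitem{BCL} J.~Boursier, D.~Chafa\"i and C.~Labb\'e, \emph{Universal cutoff for Dyson Ornstein Uhlenbeck process}, Probab. Theory Related Fields \textbf{185} (2023).

\bibitem{Dyson} F.~J. Dyson, \emph{A Brownian-motion model for the eigenvalues of a random matrix}, J. Math. Phys. \textbf{3} (1962).

\bibitem{EberleLorler} A.~Eberle and F.~L\"orler, \emph{Non-reversible lifts of reversible diffusion processes and relaxation times}, Probab. Theory Related Fields (2024).

\bibitem{FrischBourret} U.~Frisch and R.~Bourret, \emph{Parastochastics}, J. Math. Phys. \textbf{11} (1970).

\bibitem{GuionnetMazza} A.~Guionnet and C.~Mazza, \emph{Long time behaviour of the solution to non-linear Kraichnan equations}, Probab. Theory Related Fields \textbf{131} (2005).

\bibitem{GS} A.~Guionnet and D.~Shlyakhtenko, \emph{Free diffusions and matrix models with strictly convex interaction}, Geom. Funct. Anal. \textbf{18} (2009).

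\bibitem{Hua} L.~K. Hua, \emph{Harmonic analysis of functions of several complex variables in the classical domains}, American Mathematical Society, 1963.

\bibitem{KongTao} L.~Kong and M.~Tao, \emph{Convergence of kinetic Langevin Monte Carlo on Lie groups}, Conference on Learning Theory, 2024.

\bibitem{Kraichnan} R.~H. Kraichnan, \emph{Dynamics of nonlinear stochastic systems}, J. Math. Phys. \textbf{2} (1961).

\bibitem{LRS} S.~Lee, M.~Ramil and I.~Seo, \emph{Asymptotic stability and cut-off phenomenon for the underdamped Langevin dynamics}, arXiv preprint, 2023.

\bibitem{Li} X.-M. Li, \emph{Random perturbation to the geodesic equation}, Ann. Probab. \textbf{44} (2016).

\bibitem{Macdonald} I.~G. Macdonald, \emph{Symmetric functions and Hall polynomials}, second edition, Oxford University Press, 1995.

\bibitem{Meliot} P.-L. M\'eliot, \emph{The cut-off phenomenon for Brownian motions on compact symmetric spaces}, Potential Anal. \textbf{40} (2014).

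\bibitem{Parisi} G.~Parisi, \emph{On complex probabilities}, Phys. Lett. B \textbf{131} (1983).

\bibitem{Perruchaud} P.~Perruchaud, \emph{Kinetic Dyson Brownian motion}, arXiv preprint, 2021.

\bibitem{Salez} J.~Salez, \emph{Cutoff for non-negatively curved diffusion processes}, arXiv preprint, 2025.

\end{thebibliography}

\end{document}
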